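\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\pf}{_{\#}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Step}[1]{\par\medskip\noindent$\bullet$\ \textit{#1.}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{id}

\title{From the Schr\"odinger problem to the halting problem}
\author{Claude}
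\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
As the noise of the Schr\"odinger problem vanishes, its solutions accumulate
on optimal transport plans. L\'eonard asked whether they converge when there
are several optimal plans. We show that this can fail for a polynomial cost
and uniform marginals, and that no algorithm can tell when it does. On the
unit interval with uniform marginals, we give an explicit family of costs of
degree 18, depending on an irrational parameter, for which convergence is
equivalent to a Diophantine condition. On the unit square, we compute from any
Turing machine a polynomial cost with integer coefficients for which the
solutions converge if and only if the machine halts. This holds whenever the
two marginals are equal and have a density which is bounded away from zero and
lies in some $L^p$, $p>1$. For uniform marginals on the square, the
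convergence problem is $\Pi^0_3$-complete, and the limit may exist without
being computable.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article is about a question which L\'eonard left open when he identified
the Monge-Kantorovich problem as the zero-noise limit of the Schr\"odinger
problem \cite{Leo12}. Do the entropic minimizers converge when the transport
problem has more than one solution? We prove that they need not, even for a
polynomial cost and uniform marginals, and that on the unit square the
question is undecidable. The main results are Theorems \ref{thm-interval},
\ref{thm-halting} and \ref{thm-complete}. The proofs use little logic beyond
the definition of a Turing machine; what is needed is collected in the
Appendix.

Take two probability measures $\mu_0,\mu_1$ on a compact metric space $\XX$ and
a continuous cost $c$ on $\XX^2$. Write $\Pi(\mu_0,\mu_1)$ for the set of
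couplings of $\mu_0$ and $\mu_1$. The Monge-Kantorovich problem is
\begin{equation}\label{MK}
 \int c\,d\pi\to\min;\qquad \pi\in\Pi(\mu_0,\mu_1).\tag{MK}
\end{equation}
The static Schr\"odinger problem at noise level $1/k$, which goes back to
\cite{Sch32}, is
\begin{equation}\label{Sk}
 \int c\,d\pi+\frac1k H(\pi|\mu_0\otimes\mu_1)\to\min;\qquad
 \pi\in\Pi(\mu_0,\mu_1),\tag{S$^k$}
\end{equation}
where $H$ is the relative entropy. It has a unique solution $\pih^k$, and every
limit point of $(\pih^k)_{k\ge1}$ solves \eqref{MK}. L\'eonard suggested that the
whole sequence might converge and thereby single out a ``viscosity solution''
of \eqref{MK}.

This is now known for several classes of costs. In the other direction,
Gw\'o\'zd\'z \cite{Gwo26} has found a counterexample with a Lipschitz cost on a
Cantor set, in which an oscillation is written into the cost at infinitely
many scales. One could still hope for a selection principle when the data
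cannot oscillate. Polynomial costs with uniform marginals on a cube are the
simplest data of this kind.

\subsection*{An informal presentation of the mechanism}
Suppose that $\XX=[0,1]$, that the marginals are uniform, and that $c\ge0$
vanishes on the graphs of two measure preserving bijections $T_0$ and $T_1$. An
optimal plan sends $x$ to $T_0x$ with probability $s(x)$ and to $T_1x$ otherwise.
The marginal constraint says that $s$ is invariant under $T=T_1^{-1}T_0$.

Where $c$ vanishes to order $m$, the noise spreads the mass over a width
$k^{-1/m}$, at an entropy price of $(\log k)/m$. So \eqref{Sk} behaves like the
minimization of
\begin{equation}\label{eq-informal}
 \log k\int fs\,dx+\int\big[s\log s+(1-s)\log(1-s)+\zeta s\big]\,dx,
\end{equation}
where $f(x)$ is the difference between the values of $1/m$ on the two graphs
and $\zeta$ does not depend on $k$. If $T$ is ergodic and $\int f=0$, the first
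term vanishes on all optimal plans. One then expects the second term, which
is strictly convex, to make the selection.

At a positive noise level, however, the invariance of $s$ is only enforced down
to a scale which is a power of $1/k$. At this resolution $T$ may look periodic,
and $f$ need not average to zero on the apparent periodic orbits. These averages
tend to zero, but in \eqref{eq-informal} they are multiplied by $\log k$. If they
decay slowly enough, they keep control of the minimizer for infinitely many
$k$. The infinitely many scales which divergence requires are thus supplied by
the dynamics of $T$.

\subsection*{Presentation of the results}
In Theorem \ref{thm-interval}, $T$ is a rotation. The marginals are uniform on
$[0,1]$ and $c(x,y)=P_b(y-x)$, where $b\in(0,1)$ is irrational and
\begin{equation}\label{eq-P}
 P_b(t)=\big(t-\tfrac23\big)^2\big(t+\tfrac13\big)^8(t-b)^4(t-b+1)^4 .
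\end{equation}
We give a necessary and sufficient condition for the convergence of $(\pih^k)$
in terms of the continued fraction of $b-2/3$. It holds for almost every $b$ and
fails for a residual set of $b$.

Here the obstruction is still stored in the digits of a real number. In
Theorem \ref{thm-halting} the coefficients are integers. We turn each Turing
machine into a polynomial cost on the unit square for which $(\pih^k)$ converges
exactly when the machine halts. The same polynomial works for all equal
marginals whose density is bounded away from zero and lies in some $L^p$,
$p>1$. This also yields trigonometric polynomials with the same property for
uniform marginals on the two-dimensional torus, so the boundary of the square
is not responsible for the phenomenon.

Theorem \ref{thm-complete} gives the exact complexity of the problem for
uniform marginals on the square. Cauchy's criterion expresses the convergence
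of $(\pih^k)$ with three alternating quantifiers, and no criterion valid for all
integer polynomials can use fewer. We also give a cost for which the limit
exists and is not computable.

\subsection*{Literature}
The zero-noise limit was obtained by Mikami \cite{Mik04} for the quadratic cost
and by L\'eonard \cite{Leo12} in general. On finite spaces the minimizers
converge, as Cominetti and San Mart\'in proved \cite{CS94}. So do they whenever
some optimal plan has finite entropy; see Bernton, Ghosal and Nutz
\cite{BGN22}, who also record the general conjecture. For the distance cost,
selection results under various assumptions on the marginals are due to
Di~Marino and Louet \cite{DL18} and Ley \cite{Ley25} on the line, and to Aryan
and Ghosal \cite{AG25} and Nutz and Zhong \cite{NZ26} in higher dimension.
Nenna, Pass, Pegon and Tocquec \cite{NPPT26} prove selection when $D^2_{xy}c$ is
invertible, under regularity assumptions on the marginals, the duality gap and
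the contact set. For our costs, $D^2_{xy}c$ vanishes on part of the contact set.
The closest negative result is \cite{Gwo26}. Like ours, it has equal marginals
and a cost which vanishes on several graphs.

Several ingredients come from elsewhere. Transport costs which are finite only
on the diagonal and on the graph of an irrational rotation were used by
Ambrosio and Pratelli \cite{AP03}, and by Beiglb\"ock, L\'eonard and
Schachermayer \cite{BLS14}, to exhibit failures of optimality criteria and of
dual attainment. The first term of \eqref{eq-informal} is a transport problem of
that type. The representation of Turing machines by piecewise affine maps of
the plane is due to Moore \cite{Moo91}; we need a variant whose graph is cut
out by a single polynomial. The dynamics which our machines run is a relative
of Keane's generalized Morse sequences \cite{Kea68}. In Section
\ref{sec-planes} we use the block approximation of Carlier, Duval, Peyr\'e and
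Schmitzer \cite{CDPS17}.

There is a parallel in statistical mechanics. Gibbs measures of lattice systems
may diverge at zero temperature, as shown by van Enter and Ruszel \cite{ER07}
and by Chazottes and Hochman \cite{CH10}, and Gayral, Sablik and Taati
\cite{GST23} describe their limit sets in terms of computability. These works
suggested looking for undecidability here. Their constructions live on infinite
lattices and are not used below.

\subsection*{Organization of the paper}
Section \ref{sec-problem} relates \eqref{Sk} to the setting of \cite{Leo12}.
The results are stated in Section \ref{sec-results}. Section
\ref{sec-machines} builds the cost attached to a Turing machine. The proofs are
in Section \ref{sec-proofs}. Those for the square rely on an estimate which is
proved separately in Section \ref{sec-planes}.

\subsection*{Notation}
Lebesgue measure is $\lambda$, the image of a measure $\sigma$ by a map $T$ is
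$T\pf\sigma$, and $\|\sigma\|$ is the total variation norm. Couplings converge in
the narrow topology. For a measure $\pi$ with Lebesgue density $p$ we put
$\Ent(\pi)=\int p\log p$, and $\Ent(\pi)=\infty$ if there is no density. For a
real number $t$, $\|t\|$ is the distance to $\ZZ$. Rectangles have their sides
parallel to the axes. The letter $C$ stands for constants which may depend on
the cost and the marginals, but not on $k$.

\section{The selection problem}\label{sec-problem}

We shall use the standard fact that $\pih^k$ is the only coupling whose density
with respect to $\mu_0\otimes\mu_1$ has the form $\varphi(x)\psi(y)e^{-kc(x,y)}$,
with $\varphi,\psi$ positive and continuous; see \cite{Nut22}.

Except in two corollaries, $\XX=[0,1]^d$ with $d=1$ or $2$, and
$\mu_0=\mu_1=\mu=\rho\lambda$. We call $\mu$ \emph{admissible} if $\rho$ is bounded
below by a positive constant and $\rho\in L^p$ for some $p>1$. In this case
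\begin{equation}\label{eq-holder}
 \mu(A)\le C\lambda(A)^\theta,\qquad \theta=1-1/p .
\end{equation}
On $\Pi(\mu,\mu)$ we have $\Ent(\pi)=H(\pi|\mu\otimes\mu)+2\Ent(\mu)\ge0$. Hence
$\pih^k$ is the minimizer of
\[
 \JJ_k(\pi):=k\int c\,d\pi+\Ent(\pi),\qquad\pi\in\Pi(\mu,\mu).
\]

\subsection*{Reference kernels}
The results of \cite{Leo12} are phrased in terms of reference kernels and allow
the second marginal to move with $k$. The costs which we construct satisfy
$\min_yc(x,y)=0$ for all $x$, and $\min\JJ_k=O(\log k)$. By Laplace's method, the
probability measures $r^{k,x}(dy)$ proportional to $e^{-kc(x,y)}\lambda(dy)$ satisfy
the large deviation principle on $\XX$ with rate function $c(x,\cdot)$. On
$\Pi(\mu,\mu)$, the entropy relative to $\mu(dx)r^{k,x}(dy)$ is $\JJ_k$ minus a
nonnegative constant. So our examples fall under the static theorem of
\cite{Leo12}, and the second marginal can be kept fixed.

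\subsection*{A lower bound}
Both constructions start from the following inequality.

\begin{lemma}\label{lem-gibbs}
Let $(D_e)$ be a finite Borel partition of $\XX^2$ and let $\pi\in\Pi(\mu,\mu)$. Put
$s_e(x)=\pi(D_e\mid x)$ and $Z_e(x)=\int_\XX\1_{D_e}(x,y)e^{-kc(x,y)}\,dy$. Then
\[
 \JJ_k(\pi)\ge\int\sum_e s_e\log\frac{s_e}{Z_e}\,d\mu .
\]
\end{lemma}

\begin{proof}
We may assume that $\pi=\mu(dx)\,p_x(y)\,dy$. Then
$\JJ_k(\pi)=\Ent(\mu)+\int\mu(dx)\int p_x\log(p_xe^{kc})\,dy$, and $\Ent(\mu)\ge0$.
Apply Jensen's inequality on each section of each $D_e$.
\end{proof}

\section{Statement of the main results}\label{sec-results}

\subsection*{On the interval}
Let $b\in(0,1)$ be irrational, $\mu_0=\mu_1=\lambda$ on $[0,1]$, and
$c(x,y)=P_b(y-x)$ with $P_b$ given by \eqref{eq-P}. The roots of $P_b$ and their
multiplicities are
\[
 (t_1,t_2,t_3,t_4)=(\tfrac23,-\tfrac13,b,b-1),\qquad
 (m_1,m_2,m_3,m_4)=(2,8,4,4).
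\]
Define $\gamma_e>0$ by $P_b(t_e+t)\sim\gamma_et^{m_e}$ as $t\to0$, and put
$z_e=\int_\RR e^{-\gamma_et^{m_e}}dt$.

Let $R_ax=x+a\bmod1$. A plan of zero cost sends $x$ to $R_{2/3}x$ with some
probability $s(x)$ and to $R_bx$ otherwise. Its second marginal is $\lambda$ if
and only if $s$ is invariant under the rotation of angle
\[
 \alpha:=b-\tfrac23 ,
\]
that is, constant. The solutions of \eqref{MK} are therefore the plans
\[
 \pi_s=s\,(\id,R_{2/3})\pf\lambda+(1-s)\,(\id,R_b)\pf\lambda,\qquad 0\le s\le1.
\]

\begin{theorem}\label{thm-interval}
In this setting, let $p_n/q_n$ be the convergents of the continued fraction of
$\alpha$. The sequence $(\pih^k)$ converges if and only if
\begin{equation}\label{eq-dioph}
 \lim_{n\to\infty,\ 3\nmid q_n}\frac{\log q_{n+1}}{q_n}=0 .
\end{equation}
In that case its limit is $\pi_s$ with
\[
 s=\frac{z_1^{1/3}z_2^{2/3}}{z_1^{1/3}z_2^{2/3}+z_3^{1-b}z_4^{b}} .
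\]
\end{theorem}

Condition \eqref{eq-dioph} holds whenever $b$ is not a Liouville number. It
fails if $|\alpha-p/q|<e^{-q}$ for infinitely many irreducible fractions with
$3\nmid q$, and such $\alpha$ form a residual set.

\subsection*{On the square}
Now $\XX=[0,1]^2$, so that a cost is a function of four variables.

\begin{theorem}\label{thm-halting}
There is an algorithm which associates with each Turing machine $\mathsf M$ a
nonnegative polynomial $c_{\mathsf M}\in\ZZ[x_1,x_2,y_1,y_2]$ with the following
property. For every admissible $\mu$ on $[0,1]^2$, the solutions of \eqref{Sk}
with cost $c_{\mathsf M}$ and marginals $\mu_0=\mu_1=\mu$ converge if and only if
$\mathsf M$ halts on the empty input.

In particular, there is one polynomial with integer coefficients for which they
diverge for every admissible $\mu$.
\end{theorem}

\begin{theorem}\label{thm-complete}
Let both marginals be the uniform measure on $[0,1]^2$.
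\begin{enumerate}
\item The set of $c\in\ZZ[x_1,x_2,y_1,y_2]$ for which $(\pih^k)$ converges is
$\Pi^0_3$-complete.
\item For some such $c$, the sequence converges and its limit gives a
noncomputable mass to a box with rational vertices.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor-torus}
Let both marginals be the uniform measure on the torus $\RR^2/\ZZ^2$. From a
Turing machine one can compute a trigonometric polynomial cost with rational
coefficients for which $(\pih^k)$ converges if and only if the machine halts.
\end{corollary}

\subsection*{The Brownian case}
Schr\"odinger's own reference process is Brownian motion, which corresponds to
the quadratic cost. The examples above can be placed in that setting, at the
price of a large dimension and of singular marginals.

\begin{corollary}\label{cor-brownian}
Let $c$ be a polynomial cost on $\XX=[0,1]^d$. There are an integer $D$ and
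polynomial embeddings $\Phi,\Psi:\XX\to\RR^D$ such that the solution of \eqref{Sk}
for the cost $|x-y|^2/2$ and the marginals $\Phi\pf\mu_0$, $\Psi\pf\mu_1$ is
$(\Phi\times\Psi)\pf\pih^k$. Hence, for the quadratic cost, convergence can fail
between polynomial images of the uniform measure on $[0,1]$. It is undecidable
between images of the uniform measure on $[0,1]^2$ by polynomial maps with
integer coefficients, the dimension $D$ being part of the input.
\end{corollary}

\begin{remarks}\
\begin{enumerate}
\item The moments of each $\pih^k$ in Theorem \ref{thm-complete} are computable,
by Lemma \ref{lem-computable}. So in item (2) there is no computable rate of
convergence.
\item The equality of the two marginals is used throughout. We make no claim
about perturbations which destroy it.
\item We do not know whether divergence can occur on $[0,1]$ with uniform
marginals and a polynomial cost with \emph{integer} coefficients.
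\end{enumerate}
\end{remarks}

\section{From Turing machines to transport cost functions}\label{sec-machines}

In this section $\XX=[0,1]^2$.

\subsection*{Planar machines}
A polynomial which vanishes on a piece of a plane vanishes on the whole plane.
We therefore need affine maps whose graphs leave $\XX^2$ exactly where we want
to stop using them.

An \emph{instruction} is a triple of integers $e=(h,g,g')$ with $0\le g,g'<h$. Its
strip and its map are
\[
 V_e=\Big[\frac gh,\frac{g+1}h\Big]\times[0,1],\qquad
 T_e(x_1,x_2)=\Big(\frac{x_2+g'}h,\ hx_1-g\Big).
\]
The affine map $T_e$ preserves area and sends rectangles to rectangles. Moreover,
\begin{equation}\label{eq-strip}
 \text{for }x\in\XX,\qquad T_ex\in\XX\iff x\in V_e .
\end{equation}
A \emph{planar machine} is a finite set $E$ of instructions whose strips have
disjoint interiors. Up to a null set it defines a map $T$ on
$\dom T=\bigcup_eV_e$, equal to $T_e$ on $V_e$. This map need not be injective.
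Given exponents $m_e\in\{1,2,4\}$, the \emph{cost} of the machine is
\begin{equation}\label{eq-cost}
 c(x,y)=|y-x|^4\prod_{e\in E}\big|h_e\,(y-T_ex)\big|^{2m_e},
\end{equation}
where $|\cdot|$ is the Euclidean norm. This is a polynomial with integer
coefficients. We also put
\begin{equation}\label{eq-f}
 f=\frac1{m_e}-\frac12\quad\text{on }V_e .
\end{equation}

Fix a number $N$ of states and a base $B$. We write $x=(q,u,v)$ when
\[
 x_1=\frac1N\Big(q+\sum_{l\ge0}u_lB^{-l-1}\Big),\qquad
 x_2=\sum_{l\ge0}v_lB^{-l-1},
\]
with $0\le q<N$ and digits $0\le u_l,v_l<B$. From now on we discard the null set
of points for which some digit occurs only finitely often in $u$ or in $v$. The
instructions $(N,q,q')$ and $(NB,\,qB+a,\,q'B+a')$ act respectively by
\[
 (q,u,v)\mapsto(q',v,u)\qquad\text{and}\qquad(q,au,v)\mapsto(q',a'v,u).
\]
Read $\cdots v_1v_0\,|\,u_0u_1\cdots$ as a tape, with a head which stands at the
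bar and faces the cell $u_0$. The first move turns the head around. The second
rewrites the cell which is faced, and takes the head to the other side of that
cell, still facing it.

Let us record in the state on which side of the scanned cell the head stands.
A step of a Turing machine is then one or two rewritings followed by a turn.
Thus every deterministic one-tape Turing machine with alphabet
$\{0,\dots,B-1\}$ is carried out by a planar machine. Note that it has to work
on a tape which is entirely filled with arbitrary digits.

\subsection*{An adding machine with a register}
A family $(J_i)_{i\ge0}$ of subsets of $\{1!,2!,3!,\dots\}$ is called
\emph{tractable} if we are given a constant $K$ and an algorithm which decides
whether $\ell\in J_i$, for $\ell\ge1$, using at most $K(i+\ell)$ cells.

The base $B$ will be even and at least $4$. We write $\overline a\in\{0,1\}$ for the
parity of a digit $a$. The states $0,1,2$ are identified with $\ZZ/3\ZZ$, and
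\[
 M:=\{q\in\{0,1,2\}\}=[0,3/N]\times[0,1].
\]
For $(q,u,v)\in M$, let $i$ be the number of initial zeros of $v$, and $\ell$ the
number of initial digits of $u$ which equal $B-1$. Let $u^+$ be the result of
adding one to $u$ with carry to the right: the first $\ell$ digits become $0$ and
$u_\ell$ becomes $u_\ell+1$. Define $S(q,u,v)=(q^+,u^+,v)$, where
\begin{equation}\label{eq-S}
 q^+=q+\sum_{l\in J_i}\big(\overline{u^+_l}-\overline{u_l}\big)
    =q+(-1)^{u_\ell}\1_{J_i}(\ell)-\big|J_i\cap[0,\ell)\big|\pmod 3 .
\end{equation}
The map $u\mapsto u^+$ is a measure preserving bijection, so $S$ is a bijection of
$M$ which preserves $\lambda$.

\begin{lemma}\label{lem-simulation}
From a tractable family one can compute $B$, $N$ and a planar machine such that:
\begin{enumerate}[(a)]
\item the orbit of each $x\in M$ first returns to $M$ at a finite time
$\tau(x)\ge2$, and $T^{\tau(x)}x=Sx$;
\item every orbit eventually enters $M$ or leaves $\dom T$.
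\end{enumerate}
\end{lemma}

\begin{proof}
We describe a Turing machine. Cell $l\ge0$ holds $u_l$ and cell $-l-1$ holds $v_l$.
The head starts on cell $0$, and $q$ is kept in the finite control. If
$u_0\ne B-1$, the machine writes $u_0+1$ and goes back to state $q$. This agrees
with \eqref{eq-S}, since $0\notin J_i$. Otherwise it goes through three stages,
in which $\circ$ and $\sharp$ are two further symbols.

\emph{Stage 1.} Write $\circ$ in cell $0$. Run right to the first digit other than
$B-1$, store it in the finite control, and replace it by $\sharp$. Run left to
$\circ$, then on to the first nonzero digit; store it and replace it by $\sharp$.
The $i+\ell$ cells between the two markers now hold the word
$0^i\circ(B-1)^{\ell-1}$.

\emph{Stage 2.} Compute $q^+$ between the markers. By \eqref{eq-S} this takes space
$O(i+\ell)$, so it fits there if the work alphabet is large enough. The head
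makes full round trips from one $\sharp$ to the other, and never writes or erases
a $\sharp$. The work symbols have three tracks. The first keeps the initial word.
On the second, one step of the computation is simulated per round trip. The
third holds an integer, initially zero, which is increased by one at each round
trip; the machine stops if it overflows. A halting computation in linear space
takes at most exponentially many steps, so we can choose the base of this
counter large enough to prevent an overflow in a run started from $M$.

\emph{Stage 3.} Starting from the left marker, restore its digit. Run to the right
marker, writing $\circ$ in cell $0$ and $0$ in the other cells. Replace that marker
by $u_\ell+1$. Run left to $\circ$, write $0$, and enter state $q^+$.

The machine stops in any situation which is not provided for. The number of
symbols used does not depend on $B$, and we take for $B$ a larger even number.
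In the planar machine, a last trivial rewriting puts the head back on its
initial side of cell $0$ when necessary, and all intermediate states differ from
$0,1,2$. This gives (a).

For (b), start in any state. Stages 1 and 3 consist of boundedly many runs in
one direction. Each run ends, because every digit occurs infinitely often on
both sides. In Stage 2 the head is confined between two consecutive markers.
Each full round trip increases the counter, so this stage also ends.
\end{proof}

The \emph{cost of a tractable family} is the cost \eqref{eq-cost} of this machine,
with $m_e=1$ for the instructions issued from state $0$, $m_e=4$ for those issued
from states $1$ and $2$, and $m_e=2$ for all others. Then \eqref{eq-f} becomes
\begin{equation}\label{eq-fcos}
 f=\tfrac12\cos(2\pi q/3)\,\1_M .
\end{equation}

\subsection*{Invariant measures}
A measure $\sigma$ is \emph{$T$-invariant} if it is carried by $\dom T$ and
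$T\pf\sigma=\sigma$. The \emph{lift} of a function $s\ge0$ on $M$ is the measure
\[
 \LL s:=\sum_{t\ge0}(T^t)\pf\big(s\1_{\{\tau>t\}}\lambda\big).
\]
It is carried by $\dom T$ and its density on $M$ is $s$.

\begin{lemma}\label{lem-lift}
Let $\mu=\rho\lambda$ be admissible, and put $s^*=\inf_{t\ge0}\rho\circ T^t$ on $M$. The
function $s^*$ is positive and $S$-invariant almost everywhere.
\begin{enumerate}
\item For every Borel set $A\subset M$, the measure $\sigma=\LL(s^*\1_A)$ satisfies
$\sigma\le\mu$, $T\pf\sigma\le\mu$ and $\|T\pf\sigma-\sigma\|\le\mu(A\triangle SA)$.
\item Every $T$-invariant measure $\sigma\le\mu$ is the lift of an $S$-invariant
function $s\le s^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $0<\inf\rho\le s^*\le s^*\circ S$. Since $S$ preserves a finite measure, the
last inequality is an equality almost everywhere.

The map $(x,t)\mapsto T^tx$ is injective on $\{x\in M,\ 0\le t<\tau(x)\}$. Indeed, the
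point $T^tx$ determines its next visit to $M$, which is $Sx$, and the time
$\tau(x)-t$ of this visit; and $S$ is injective. This map is also piecewise affine
and area preserving. Hence the density of $\LL s$ at $T^tx$ is $s(x)$, and it is
zero at points which are not of this form. Thus, for an $S$-invariant $s$, we have
$\LL s\le\mu$ if and only if $s\le s^*$. When $\LL s$ is finite, telescoping gives
\begin{equation}\label{eq-telescope}
 T\pf\LL s-\LL s=(s\circ S^{-1}-s)\,\1_M\lambda .
\end{equation}
In particular $\LL s^*$ is $T$-invariant and at most $\mu$. Item (1) follows.

For (2), let $s$ be the density of $\sigma$ on $M$. Using invariance $n$ times, we
get for every Borel set $A$
\[
 0\le\sigma(A)-\sum_{t=0}^n\sigma\big(M\cap\{\tau>t\}\cap T^{-t}A\big)
 \le\sigma\big(\{x:\ x,Tx,\dots,T^nx\notin M\}\big).
\]
The right side tends to zero by Lemma \ref{lem-simulation}(b). So $\sigma=\LL s$,
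and $s$ is $S$-invariant by \eqref{eq-telescope}.
\end{proof}

\section{Proofs of the results of Section \ref{sec-results}}\label{sec-proofs}

\subsection*{Proof of Theorem \ref{thm-interval}}
Functions on $[0,1)$ are extended periodically. The intervals
$I_e=\{x\in[0,1]:x+t_e\in[0,1]\}$ are
\[
 I_1=[0,\tfrac13],\quad I_2=[\tfrac13,1],\quad I_3=[0,1-b],\quad I_4=[1-b,1].
\]
Put $z=z_e$ and $f=1/m_e-1/4$ on $I_e$ for $e=1,2$, and $z'=z_e$ on $I_e$ for $e=3,4$.
Then
\[
 f=\tfrac38\big(\1_{[0,1/3)}-\tfrac13\big).
\]
Let $\zeta=\log(z'/z)$, $\overline\zeta=\int_0^1\zeta$, and
$\eta(s)=s\log s+(1-s)\log(1-s)$. For $s:[0,1]\to[0,1]$, define
\[
 \GG_k(s)=\int_0^1\Big[\eta(s)+s\,(f\log k+\zeta)+\tfrac14\log k-\log z'\Big]dx .
\]
Let $D$ be the set of $(x,y)$ for which the root nearest to $y-x$ is $t_1$ or $t_2$,
and put $s_k(x)=\pih^k(D\mid x)$. The limit points of $(\pih^k)$ are among the $\pi_s$,
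and these do not charge $\partial D$. So, along any subsequence, $\pih^k\to\pi_s$ if
and only if $\int s_k\to s$.

\begin{lemma}\label{lem-reduction}\
\begin{enumerate}
\item $\JJ_k(\pih^k)\ge\GG_k(s_k)-o(1)$.
\item Along a sequence of values of $k$, let $s'_k$ be $[0,1]$-valued step functions
with $O(\log k)$ jumps. Assume that $s'_k$ is invariant under a rotation of angle
$\alpha_k$, with $|\alpha_k-\alpha|\le k^{-2}$. Then $\JJ_k(\pih^k)\le\GG_k(s'_k)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta_e=k^{-1/m_e}\log k$ and $\delta=k^{-1/8}\log k$. Uniformly for
$|t|\le\delta_e$ and $|t'-t_e|\le k^{-2}$,
\begin{equation}\label{eq-taylor}
 kP_b(t'+t)=k\gamma_et^{m_e}+o(1).
\end{equation}
Outside the four intervals $[t_e-\delta_e,t_e+\delta_e]$ we have
$kP_b\ge(\log k)^2/C$.

\Step{Proof of (1)} Apply Lemma \ref{lem-gibbs} to the partition $(D,D^c)$, and
call $Z,Z'$ the two integrals which appear there. If $x$ is at distance more than
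$\delta$ from $\{0,\frac13,1-b,1\}$, the two estimates above give, uniformly in $x$,
\[
 -\log Z=\big(f+\tfrac14\big)\log k-\log z+o(1),\qquad
 -\log Z'=\tfrac14\log k-\log z'+o(1).
\]
For the other $x$ we use $Z,Z'\le1$. They contribute an error $O(\delta\log k)=o(1)$.

\Step{Proof of (2)} Let $b'=\frac23+\alpha_k$. Cut $[0,1]$ at $\frac13$, at $1-b'$ and at
the jumps of $s_k'$. This gives $O(\log k)$ intervals $A$. On each of them, each of
the rotations $R_{2/3}$ and $R_{b'}$ is a translation by some $t'$ within $k^{-2}$ of a
root $t_e$. Give it the weight $w=s'_k|_A$ for the first rotation and
$w=1-s'_k|_A$ for the second.

Let $\chi_e$ be the probability density proportional to
$e^{-k\gamma_et^{m_e}}\1_{\{|t|\le\delta_e\}}$. For $x,x'\in A$, put
\[
 \chi_{e,A}(x,x')=\sum_g\chi_e(gx'-x),
\]
where $g$ runs over the group generated by the reflections at the endpoints of $A$.
This kernel is symmetric, has integral one in each variable, and vanishes for
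$|x-x'|>\delta_e$. It is bounded by $Ck/\lambda(A)$. It equals $\chi_e(x'-x)$ when $x$ is
at distance more than $\delta$ from $\partial A$.

Let $\pi$ have for density $p(x,y)$ the sum of the functions $w\chi_{e,A}(x,y-t')$ over
all the intervals and both rotations. Its first marginal is $\lambda$. Its second
marginal has density $s'_k(y-\frac23)+1-s'_k(y-b')=1$. For large $k$, the terms of the
sum have disjoint supports. If $x$ is at distance more than $\delta$ from the cuts and
from $0$ and $1$, then by \eqref{eq-taylor} each of the two terms contributes
\[
 w\log w+w\Big(\frac{\log k}{m_e}-\log z_e+o(1)\Big)
\]
to $\int p\,(kc+\log p)\,dy$. These add up to the integrand of $\GG_k(s'_k)$, up to
$o(1)$. For the other $x\in A$, we have $kc+\log p\le C(\log k)^8+\log(1/\lambda(A))$
wherever $p>0$. These $x$ have measure at most $\min(\lambda(A),2\delta)$, so the error
is $O(\delta(\log k)^8)$ per interval. Hence $\JJ_k(\pi)\le\GG_k(s'_k)+o(1)$.
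\end{proof}

The marginal constraint is read on the Fourier coefficients $\widehat{s_k}(j)$. Note
that $|\widehat f(j)|\le1/|j|$, and that $\widehat f(j)=0$ when $3\mid j$, including $j=0$.
Put $K=(\log k)^3$ and define the set of resonant frequencies
\[
 \mathcal R_k=\{j\in\ZZ:\ 0<|j|\le K,\ \|j\alpha\|<k^{-1/16}\}.
\]

\begin{lemma}\label{lem-fourier}\
\begin{enumerate}
\item $\int s_k(\zeta-\overline\zeta)\to0$.
\item $\log k\sum_{j\notin\mathcal R_k}|\widehat{s_k}(j)\widehat f(j)|\to0$.
\item If $k$ is large and $\mathcal R_k\neq\emptyset$, there is a convergent $p_n/q_n$ such that
$\mathcal R_k\subset q_n\ZZ$ and $\log k\le16\log(2q_{n+1})$. For each $j\in\mathcal R_k$, it
is the fraction with denominator $j$ nearest to $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{lem-reduction}(2) with $s'_k=0$ gives $\int c\,d\pih^k\le C(\log k)/k$. Since
$P_b(t)\ge\min_e|t-t_e|^8/C$ on $[-1,1]$, it follows that
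$\int\min_e|y-x-t_e|\,d\pih^k\le C\delta$. For $j\ne0$ we therefore have
\[
 0=\int e^{-2\pi\mathrm ijy}\,d\pih^k
  =\big(e^{-4\pi\mathrm ij/3}-e^{-2\pi\mathrm ijb}\big)\,\widehat{s_k}(j)+O(|j|\delta),
\]
and so $\|j\alpha\|\,|\widehat{s_k}(j)|\le C|j|\delta$. In particular $s_k-\int s_k$ tends weakly
to zero in $L^2$, which gives (1).

In (2), the frequencies $|j|>K$ contribute at most $CK^{-1/2}\log k$, by the
Cauchy-Schwarz inequality. The nonresonant frequencies $|j|\le K$ contribute at most
$CK\delta k^{1/16}\log k$. Both bounds tend to zero.

For $j\in\mathcal R_k$, let $l$ be the integer nearest to $j\alpha$. For large $k$ we have
$|\alpha-l/j|<k^{-1/16}<1/(2K^2)$. Distinct fractions with denominators at most $K$
differ by at least $K^{-2}$, so all the fractions $l/j$ coincide. By Legendre's
theorem their common value is a convergent $p_n/q_n$. Thus $q_n\mid j$, and
\eqref{eq-convergents} gives $1/(2q_{n+1})<|q_n\alpha-p_n|\le\|j\alpha\|<k^{-1/16}$.
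\end{proof}

Let $\Lambda(U)=1/(1+e^U)$. The function $s\mapsto\eta(s)+Us$ is minimal at $\Lambda(U)$ and
has second derivative at least $4$. Lemma \ref{lem-reduction} therefore has the
following consequence. Suppose that the functions $s'_k=\Lambda(U_k)$ satisfy the
assumptions of its item (2), and that
\begin{equation}\label{eq-compare}
 \int s\,(f\log k+\zeta-U_k)\,dx\to0\qquad\text{for }s=s_k\text{ and for }s=s'_k .
\end{equation}
Then $2\int(s_k-s'_k)^2\le\GG_k(s_k)-\GG_k(s'_k)+o(1)\le o(1)$.

\Step{Condition \eqref{eq-dioph} implies convergence}
Take $U_k=\overline\zeta$ and $\alpha_k=\alpha$. Then \eqref{eq-compare} is clear for the
constant $s'_k$. For $s_k$, by Lemma \ref{lem-fourier} we only have to bound the
resonant frequencies. They do not contribute if $3\mid q_n$. Otherwise the
Cauchy-Schwarz inequality gives
\[
 \log k\sum_{j\in q_n\ZZ}|\widehat{s_k}(j)\widehat f(j)|\le C\,\frac{\log k}{q_n}
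 \le C\,\frac{\log(2q_{n+1})}{q_n}.
\]
This tends to zero, because $n\to\infty$ with $k$. Hence $\int s_k\to\Lambda(\overline\zeta)$,
which is the announced value.

\Step{Convergence implies condition \eqref{eq-dioph}}
Suppose that \eqref{eq-dioph} fails. There are $\beta>0$, $r\in\{1,2\}$ and infinitely many
$n$ with $q_n\equiv r\pmod3$ and $\log q_{n+1}\ge\beta q_n$. Fix $0<a<\beta/2$. For these $n$,
put
\[
 q=q_n,\qquad k=\lfloor e^{aq}\rfloor,\qquad\alpha_k=p_n/q_n .
\]
Then $|q\alpha-p_n|<1/q_{n+1}\le k^{-2}$. For large $n$ we get $q\in\mathcal R_k$, hence
$\mathcal R_k\subset q\ZZ$.

Let $f_q(x)=\frac1q\sum_{l=0}^{q-1}f(x+l/q)$. Its Fourier series is that of $f$ restricted
to $q\ZZ$. Counting the points $x+l/q$ which fall in $[0,\frac13)$, we find
\[
 f_q(x)=\frac1q\,g(qx),\qquad g=\tfrac38\big(\1_{[0,r/3)}-\tfrac r3\big).
\]
Take $U_k(x)=\overline\zeta+ag(qx)$, so that $U_k=\overline\zeta+f_q\log k+o(1)$ uniformly. The
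function $s'_k=\Lambda(U_k)$ has period $1/q$ and at most $2q=O(\log k)$ jumps. For $s_k$,
\eqref{eq-compare} follows from Lemma \ref{lem-fourier}. For $s_k'$, periodicity gives
$\int s'_k(f-f_q)=0$ and, as $\zeta$ is a step function,
$\int s'_k(\zeta-\overline\zeta)=O(1/q)$. Along this sequence we conclude that
\[
 \int s_k\to F(a):=\int_0^1\Lambda\big(\overline\zeta+ag(x)\big)\,dx .
\]
The function $F$ is real analytic on $\RR$. Its limits at $+\infty$ and $-\infty$ are
$1-r/3$ and $r/3$, which differ. So $F$ is not constant on $(0,\beta/2)$, and $(\pih^k)$ has
a continuum of limit points. \qed

\subsection*{The cost of a tractable family}
We return to the notation of Section \ref{sec-machines}. Theorems
\ref{thm-halting} and \ref{thm-complete} both come from the next result.

\begin{proposition}\label{prop-key}
Let $c$ be the cost of a tractable family $(J_i)$, and let $\mu$ be admissible.
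\begin{enumerate}
\item If all the $J_i$ are finite, then $(\pih^k)$ converges.
\item If some $J_i$ is infinite and $\mu=\lambda$, then $(\pih^k)$ diverges.
\item If all the $J_i$ are equal to one infinite set, then $(\pih^k)$ diverges.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma^k\le\mu$ be the measures given by Proposition \ref{prop-planes} below. By its
item (3), we have to decide whether $(\sigma^k)$ converges.

\Step{Averages of $f$}
Let $M_i\subset M$ be the set where $v$ has exactly $i$ initial zeros. For $n\ge1$, define on
$M_i$
\[
 r_n=\big|J_i\cap[0,n)\big|,\qquad
 \xi_n=q+2r_n-\sum_{l\in J_i,\ l<n}\overline{u_l}\ \in\ZZ/3\ZZ .
\]
By \eqref{eq-S},
\begin{equation}\label{eq-xi}
 \xi_n(Sx)=\xi_n(x)\qquad\text{if }J_i\cap[n,\ell]=\emptyset .
\end{equation}
A \emph{class} is a set on which $i$ and $\xi_n$ are prescribed. It splits into $B^n$
\emph{cells} according to $(u_0,\dots,u_{n-1})$. The state $q$, and hence $f$, is constant
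on each cell. Adding one modulo $B^n$ arranges the cells of a class in a single
cycle $\Delta\mapsto\Delta^+$.

Let $f_n$ be the function equal, on each class, to the arithmetic mean of $f$ over its
cells. With $\omega=e^{2\pi\mathrm i/3}$, the mean of $\omega^{\overline a}$ over the digits is
$(1+\omega)/2=-\omega^2/2$. So \eqref{eq-fcos} gives
\begin{equation}\label{eq-fn}
 f_n=(-1)^{r_n}\,2^{-r_n-2}\,\big(3\cdot\1_{\{\xi_n=0\}}-1\big).
\end{equation}
The set $G_n=\{f_n<0\}$ is a union of classes. Its proportion in $M_i$ is $2/3$ if $r_n$
is even and $1/3$ if $r_n$ is odd.

\Step{Proof of (1)}
On $M_i$, the objects $\xi_n,f_n,G_n$ do not depend on $n$ once $J_i\subset[0,n)$. Call them
$\xi_\infty,f_\infty,G_\infty$. For such $n$, \eqref{eq-xi} shows that $S\Delta=\Delta^+$ for every
cell in $M_i$. Hence $SG_\infty=G_\infty$, and $\int fs=\int f_\infty s$ for every $S$-invariant
integrable function $s$.

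Let $\sigma$ be a limit point of $(\sigma^k)$. It is $T$-invariant by Proposition
\ref{prop-planes}(1). By Lemma \ref{lem-lift}, $\sigma=\LL s$ for an $S$-invariant function
$0\le s\le s^*$. Proposition \ref{prop-planes}(2), applied to $\LL(s^*\1_{G_\infty})$, yields
\[
 \int_M f_\infty s\,d\lambda\le\int_{G_\infty}f_\infty s^*\,d\lambda .
\]
Since $f_\infty$ does not vanish, this forces $s=s^*\1_{G_\infty}$. Therefore
\begin{equation}\label{eq-limit}
 \sigma^k\to\LL(s^*\1_{G_\infty}).
\end{equation}

\Step{The sequence at intermediate scales}
For a large integer $j$, put
\[
 n=j!+1,\qquad n'=\lfloor j^{1/3}\rfloor n,\qquad
 k=2^{\lfloor j^{2/3}\rfloor n},\qquad L=(j+1)! .
\]
As $j\to\infty$, each of the numbers $2^j,\ n,\ n',\ \log k,\ L$ is negligible compared
with the next. No $J_i$ meets $[n,L)$, and $r_n\le j$. We claim that
\begin{equation}\label{eq-star}
 \int_Mf_n\,d\sigma^k\le\int_{G_n}f_ns^*\,d\lambda+o(2^{-j}).
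\end{equation}

By \eqref{eq-xi}, $G_n\triangle SG_n\subset S\{\ell\ge L\}$. By \eqref{eq-holder}, its
$\mu$-measure is at most $CB^{-\theta L}\le1/k$. Lemma \ref{lem-lift}(1) and Proposition
\ref{prop-planes}(2) give
\[
 \int_Mf\,d\sigma^k\le\int_{G_n}fs^*\,d\lambda+\frac C{\log k}.
\]
It remains to replace $f$ by $f_n$ on both sides.

Let $M'=\{x\in M:\ i<n',\ \ell<n'\}$, so that $\mu(M\setminus M')\le CB^{-\theta n'}$. Cut $M'$
into at most $3B^{2n'}$ rectangles $Q$ by prescribing $q$ and the first $n'$ digits of $u$
and of $v$. The machine reads no other digit before it returns to $M$. So all the points
of $Q$ follow the same instructions and have the same return time $\tau$. The sets $T^tQ$,
$0\le t<\tau$, are rectangles of equal area, and they are disjoint by the proof of Lemma
\ref{lem-lift}. Hence $\tau\le NB^{2n'}$. Since $T^tQ\subset T^{-1}(T^{t+1}Q)$, Proposition
\ref{prop-planes}(1) gives
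\begin{equation}\label{eq-onestep}
 \sigma^k(T^tQ)\le\sigma^k(T^{t+1}Q)+Ck^{-\kappa}.
\end{equation}
For a cell $\Delta$, the set $\Delta\cap M'$ is a union of such rectangles, and $S$ maps it
injectively into $\Delta^+$ by \eqref{eq-xi}. Summing \eqref{eq-onestep} over $t$ and $Q$, we
obtain
\[
 \sigma^k(\Delta)\le\sigma^k(\Delta^+)+\eps,\qquad
 \eps=C\big(B^{-\theta n'}+B^{4n'}k^{-\kappa}\big).
\]
The same inequality holds for the $S$-invariant measure $s^*\lambda\le\mu$. Going around
the cycle, we see that for either measure the masses of two cells of one class differ
by at most $B^n\eps$. So the integral of $f-f_n$ over a class is at most $B^{2n}\eps$ in
absolute value. There are $3n'$ classes with $i<n'$, and the others have total mass at
most $\eps$. Since $n'B^{2n}\eps=o(2^{-j})$, this proves \eqref{eq-star}.

\Step{Proof of (2)}
Here $s^*=1$, and the density $s_k$ of $\sigma^k$ takes its values in $[0,1]$. So
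\eqref{eq-star} reads
\[
 \int_M|f_n|\,|s_k-\1_{G_n}|\,d\lambda=o(2^{-j}).
\]
As $|f_n|\ge2^{-j-2}$, the difference $s_k-\1_{G_n}$ tends to zero in $L^1(M)$. Hence
$\sigma^k(M_i)/\lambda(M_i)$ is $2/3+o(1)$ or $1/3+o(1)$, according to the parity of
$|J_i\cap[0,j!]|$. If $J_i$ is infinite, both parities occur for infinitely many $j$.

\Step{Proof of (3)}
Now $r_n$ does not depend on $i$, and $\xi_n$ depends only on $q,u_0,\dots,u_{n-1}$. Call
\emph{cylinder of depth $l$} a subset of $M$ obtained by prescribing $q$ and the first $l$
digits of $u$ and of $v$. On such a set, the mean of $\omega^{\xi_n}$ has modulus
$2^{-(r_n-r_l)}$, which tends to zero. Therefore, for each $a\in\ZZ/3\ZZ$,
\begin{equation}\label{eq-third}
 \1_{\{\xi_n=a\}}\to\tfrac13\qquad\text{weakly-$*$ in }L^\infty(M).
\end{equation}
Put $R=\int_Ms^*\,d\lambda>0$ and $\beta_j=\sigma^k(\{\xi_n=0\})$. Multiplying \eqref{eq-star}
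by $2^{r_n+2}$ and using \eqref{eq-fn} and \eqref{eq-third}, we get
\begin{equation}\label{eq-parity}
 (-1)^{r_n}\big(3\beta_j-\sigma^k(M)\big)\le-\tfrac23R+o(1).
\end{equation}

Let us show that $\limsup_j\beta_j\le R/3$. Let $s\lambda$ be a setwise limit point of the
restrictions of $\sigma^k$ to $\{\xi_n=0\}$. Fix $t\ge0$ and a cylinder $Q$ of depth at least
$t$. All its points follow the same first $t$ instructions, so $T^t$ is affine on $Q$. The
set $Q_n=Q\cap\{\xi_n=0\}$ is a union of at most $B^n$ rectangles. Applying the one-step
inequality \eqref{eq-onestep} $t$ times to each of them gives
\[
 \sigma^k(Q_n)\le\sigma^k(T^tQ_n)+CtB^nk^{-\kappa}
 \le\int_{Q_n}\rho\circ T^t\,d\lambda+o(1).
\]
By \eqref{eq-third}, $\int_Qs\le\frac13\int_Q\rho\circ T^t$. Since $Q$ and $t$ are arbitrary,
$s\le s^*/3$ almost everywhere, and the bound on $\beta_j$ follows.

By \eqref{eq-parity}, $\sigma^k(M)\ge\frac23R-o(1)$ when $r_n$ is even, and
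$\sigma^k(M)\le\frac13R+o(1)$ when $r_n$ is odd. Both cases occur infinitely often.
\end{proof}

\subsection*{Proofs of the remaining results}
The families used below are tractable. Indeed, one can test whether $\ell=j!$ for some
$j$, and simulate $j\le\ell$ steps of a given machine on the input $i$, in space
$O(i+\ell)$, with a constant which can be computed from the machine.

\subsubsection*{Theorem \ref{thm-halting}}
Take all the $J_i$ equal to $\{j!:\ j\ge1,\ \mathsf M\text{ runs for at least $j$ steps}\}$.
This set is finite if and only if $\mathsf M$ halts. Let $c_{\mathsf M}$ be the cost of this
family, and apply items (1) and (3) of Proposition \ref{prop-key}. \qed

\subsubsection*{Theorem \ref{thm-complete}}
The sequence $(\pih^k)$ converges if and only if, for every monomial $\mathsf m$ and every
integer $l\ge1$, there is $k_0$ such that
$|\int\mathsf m\,d\pih^k-\int\mathsf m\,d\pih^{k'}|\le1/l$ for all $k,k'\ge k_0$. By Lemma
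\ref{lem-computable}, this inequality is equivalent to a universal statement about
computable rational approximations. So the set in (1) is $\Pi^0_3$.

Conversely, let $A=\{a:\ \forall i\,\exists s\,\forall t\ \mathsf R(a,i,s,t)\}$ with $\mathsf R$
decidable. Given $a$, consider a Turing machine which, on the input $i$, treats
$s=0,1,2,\dots$ in turn. It searches for a $t$ such that $\mathsf R(a,i,s,t)$ fails; if it
finds one, it emits a signal and moves on to $s+1$. Let $J_i$ be the set of $j!$ such that
a signal is emitted at step $j\ge1$. All the $J_i$ are finite if and only if $a\in A$. The
cost of this family is computable from $a$. By items (1) and (2) of Proposition
\ref{prop-key}, its solutions converge if and only if $a\in A$. This proves (1).

For (2), fix a machine whose set $\mathcal K$ of halting inputs is undecidable. Let
$J_i=\{j!\}$ if it halts on the input $i$ at step $j\ge1$, and $J_i=\emptyset$ if it does not
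halt. By \eqref{eq-limit} and Proposition \ref{prop-planes}(3), $\pih^k$ converges to
$\pi[\LL\1_{G_\infty}]$. Since $T$ maps $M$ into its complement, the limit gives to the box
$M\times(\XX\setminus M)$ the mass
\[
 \lambda(G_\infty)=\frac1N\Big(1-\frac1B\Big)\sum_{i\ge0}B^{-i}\big(2-\1_{\mathcal K}(i)\big).
\]
As $B\ge4$, approximations of this number would decide $\mathcal K$. So it is not
computable. \qed

\subsubsection*{Corollary \ref{cor-torus}}
Let $\Theta(\vartheta)=(\sin^2\pi\vartheta_1,\sin^2\pi\vartheta_2)$, and take the cost
$c_{\mathsf M}(\Theta\vartheta,\Theta\vartheta')$. The image $\mu$ of the uniform measure by $\Theta$
is a product of two arcsine laws, which is admissible. Composing the density
$\varphi\psi e^{-kc_{\mathsf M}}$ of the solution on the square with $\Theta\times\Theta$ gives a
coupling on the torus of the same form. It is therefore the solution there. It is
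invariant under the sign changes of the four coordinates. The push-forward by
$\Theta\times\Theta$ is a homeomorphism from the invariant probability measures onto the
probability measures on $[0,1]^4$. We conclude with Theorem \ref{thm-halting}. \qed

\subsubsection*{Corollary \ref{cor-brownian}}
Write $c(x,y)=U(x)\cdot W(y)$, where $U$ and $W$ are vectors of polynomials, with integer
coefficients if $c$ has integer coefficients. Put $\Phi(x)=(U(x),x,0)$ and
$\Psi(y)=(-W(y),0,y)$. These maps are embeddings, and
\[
 \tfrac12|\Phi(x)-\Psi(y)|^2=c(x,y)+\tfrac12|\Phi(x)|^2+\tfrac12|\Psi(y)|^2 .
\]
The last two terms have the same integral for all couplings, and $\Phi\times\Psi$ preserves
relative entropy. This identifies the solutions. The other assertions follow from
Theorems \ref{thm-interval} and \ref{thm-halting}. \qed

\section{Entropy minimization near a union of planes}\label{sec-planes}

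Let $E$ be any planar machine, with exponents $m_e\in\{1,2,4\}$, cost \eqref{eq-cost} and
function \eqref{eq-f}. Let $\mu=\rho\lambda$ be admissible. We denote by $\Sigma$ the set of
measures $0\le\sigma\le\mu$ carried by $\dom T$. We give it the topology of setwise
convergence, which is the weak topology of $L^1$ for the densities. It is compact and
metrizable. For $\sigma\in\Sigma$, put
\[
 \pi[\sigma]=(\id,T)\pf\sigma+(\id,\id)\pf(\mu-\sigma).
\]
One can think of $\sigma$ as the mass which runs the machine, while the rest stays in place.

\begin{proposition}\label{prop-planes}
There are constants $C,\kappa>0$ and measures $\sigma^k\in\Sigma$, $k\ge2$, with the following
properties.
\begin{enumerate}
\item For every rectangle $Q\subset\XX$, $|\sigma^k(T^{-1}Q)-\sigma^k(Q)|\le Ck^{-\kappa}$.
\item If $\sigma\in\Sigma$ satisfies $T\pf\sigma\le\mu$ and $\|T\pf\sigma-\sigma\|\le1/k$, then
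\[
 \int f\,d\sigma^k\le\int f\,d\sigma+\frac C{\log k}.
\]
\item The sequence $(\pih^k)$ converges if and only if $(\sigma^k)$ converges. In that case
$\lim\pih^k=\pi[\lim\sigma^k]$.
\end{enumerate}
\end{proposition}

We add to $E$ an index $0$, with $T_0=\id$ and $m_0=2$, and write $E_0=E\cup\{0\}$. The proof
starts with an upper bound.

\begin{lemma}\label{lem-upper}
If $\sigma$ is as in Proposition \ref{prop-planes}(2), then
\[
 \JJ_k(\pih^k)\le\Big(\frac12+\int f\,d\sigma\Big)\log k+C,
\]
where $C$ does not depend on $\sigma$.
\end{lemma}

\begin{proof}
The measures $\nu=(T\pf\sigma-\sigma)^+$ and $\nu'=(T\pf\sigma-\sigma)^-$ have the same mass
$\eps\le1/k$. Put $\sigma_0=\mu-\sigma-\nu=\mu-T\pf\sigma-\nu'\ge0$, and $\sigma_e=\sigma|_{V_e}$ for
$e\in E$. For each $e\in E_0$, cut $\XX$ into $\lceil k^{1/(2m_e)}\rceil^2\le4k^{1/m_e}$ equal
squares $Q$, and define
\[
 \pi_e=\sum_Q\frac{\sigma_e|_Q\otimes(T_e)\pf(\sigma_e|_Q)}{\sigma_e(Q)},\qquad
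 \pi_*=\frac{\nu\otimes\nu'}\eps ,
\]
omitting terms of zero mass. Then $\pi=\pi_*+\sum_e\pi_e$ belongs to $\Pi(\mu,\mu)$. On the
support of $\pi_e$ we have $|y-T_ex|\le Ck^{-1/(2m_e)}$, hence $kc\le C$. Since $\eps\le1/k$, it
follows that $k\int c\,d\pi\le C$.

Every measure below $\mu$ has entropy at most $\int\rho\log^+\rho<\infty$. As $T_e$ preserves
area, Jensen's inequality gives
\[
 \Ent(\pi_e)=2\Ent(\sigma_e)-\sum_Q\sigma_e(Q)\log\sigma_e(Q)
 \le\frac{\sigma_e(\XX)}{m_e}\log k+C .
\]
Similarly $\Ent(\pi_*)=\Ent(\nu)+\Ent(\nu')-\eps\log\eps\le C$. By convexity,
\[
 \Ent(\pi)\le\Ent(\pi_*)+\sum_e\Ent(\pi_e)+\log(|E_0|+1).
\]
Finally, $\sum_e\sigma_e(\XX)/m_e=\frac12(1-\eps)+\int f\,d\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-planes}]
Let $\mathrm d(x,y)=\min_{e\in E_0}|y-T_ex|$. Choose a Borel partition $(D_e)_{e\in E_0}$ of $\XX^2$
such that $\mathrm d=|y-T_ex|$ on $D_e$. Let $\sigma^k_e$ be the first marginal of the restriction
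of $\pih^k$ to $D_e$, and put
\[
 \sigma^k=\sum_{e\in E}\sigma_e^k|_{V_e}\in\Sigma .
\]

\Step{Proof of (1)}
Lemma \ref{lem-upper} with $\sigma=0$ gives $\int c\,d\pih^k\le C(\log k)/k$. We have
$c\ge\mathrm d^{\deg c}$. So, with $\eps=k^{-1/(2\deg c)}$,
\begin{equation}\label{eq-concentration}
 \pih^k(\mathrm d>\eps)\le Ck^{-1/2}\log k .
\end{equation}
On $D_e$ we have $\1_Q(y)=\1_Q(T_ex)$, unless $\mathrm d>\eps$ or $T_ex$ is within $\eps$ of
$\partial Q$. The last event confines $x$ to a set of area at most $C\eps$, so its probability is
at most $C\eps^\theta$ by \eqref{eq-holder}. The two marginals of $\pih^k$ are equal. Hence, for
some $\kappa>0$,
\[
 \sum_{e\in E_0}\sigma^k_e(T_e^{-1}Q)=\sum_{e\in E_0}\sigma^k_e(Q)+O(k^{-\kappa}),
\]
uniformly in $Q$. The terms $e=0$ cancel. By \eqref{eq-strip}, what remains on the left is
$\sigma^k(T^{-1}Q)$. Taking $Q=\XX$ gives
\begin{equation}\label{eq-outside}
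 \sum_{e\in E}\sigma^k_e(\XX\setminus V_e)=O(k^{-\kappa}).
\end{equation}
So what remains on the right is $\sigma^k(Q)+O(k^{-\kappa})$.

\Step{Proof of (2)}
On $D_e$, the triangle inequality gives $|y-T_{e'}x|\ge\frac12|T_ex-T_{e'}x|$ for every $e'$.
Therefore
\[
 c(x,y)\ge w(x)\,|y-T_ex|^{2m_e}\ \text{ on }D_e,\qquad
 w(x):=\prod_{e'\ne e''}\min\big(1,\tfrac12|T_{e'}x-T_{e''}x|\big)^8,
\]
where the product runs over the pairs of distinct elements of $E_0$. The affine maps $T_e$
are distinct, so $\log w$ has finite Lebesgue moments of all orders. By H\"older's inequality
it is $\mu$-integrable. In the notation of Lemma \ref{lem-gibbs},
\[
 Z_e(x)\le\int_{\RR^2}e^{-kw(x)|y|^{2m_e}}\,dy\le\frac{Ck^{-1/m_e}}{w(x)} .
\]
That lemma and \eqref{eq-outside} give
\[
 \JJ_k(\pih^k)\ge\sum_{e\in E_0}\frac{\sigma^k_e(\XX)}{m_e}\log k-C
 \ge\Big(\frac12+\int f\,d\sigma^k\Big)\log k-C .
\]
We conclude by comparing with Lemma \ref{lem-upper}.

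\Step{Proof of (3)}
By \eqref{eq-concentration} and \eqref{eq-outside}, $\pih^k-\pi[\sigma^k]$ tends to zero against
continuous functions. The map $\sigma\mapsto\pi[\sigma]$ is continuous on $\Sigma$. It is injective,
because $Tx\ne x$ almost everywhere. Since $\Sigma$ is compact, it is a homeomorphism onto its
image, and (3) follows.
\end{proof}

\appendix

\section{Continued fractions and computability}

\subsection*{Continued fractions}
The following facts can be found in \cite{Khi64}. The convergents $p_n/q_n$ of an irrational
number $\alpha$ are irreducible and satisfy
\begin{equation}\label{eq-convergents}
 \frac1{2q_{n+1}}<|q_n\alpha-p_n|<\frac1{q_{n+1}} .
\end{equation}
Consecutive denominators are coprime, so infinitely many of them are prime to $3$.
Legendre's theorem states that an irreducible fraction $p/q$ with $|\alpha-p/q|<1/(2q^2)$ is a
convergent. If $\alpha$ is not a Liouville number, then $\log q_{n+1}=O(\log q_n)$.

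\subsection*{Computability}
A real number is \emph{computable} if an algorithm produces rational approximations of it
to any prescribed accuracy. A set $A$ of integers, or of finite objects such as integer
polynomials, is $\Pi^0_3$ if
\[
 A=\{a:\ \forall i\ \exists s\ \forall t\ \ \mathsf R(a,i,s,t)\}
\]
for a decidable relation $\mathsf R$. It is \emph{$\Pi^0_3$-complete} if, in addition, every
$\Pi^0_3$ set is the preimage of $A$ by a computable map. Such a set is undecidable, and cannot
be defined from a decidable relation with fewer than three alternating blocks of
quantifiers; see \cite{Soa87}.

\begin{lemma}\label{lem-computable}
For uniform marginals on $[0,1]^2$, there is an algorithm which computes $\int\mathsf m\,d\pih^k$ to
any prescribed accuracy from an integer polynomial $c$, an integer $k$ and a monomial $\mathsf m$.
\end{lemma}

\begin{proof}
Let $\mathsf K$ be the integral operator with kernel $e^{-kc}$ and $\mathsf K^*$ its adjoint. The factors
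of $\pih^k$ satisfy $\psi=1/\mathsf K^*\varphi$ and $\varphi=1/\mathsf K\psi$. Consider Hilbert's projective
distance $\operatorname{osc}\log(\varphi/\varphi')$ between positive continuous functions. By Birkhoff's
theorem \cite{Bir57}, $\mathsf K$ and $\mathsf K^*$ contract it by a factor at most
$\tanh(k\|c\|_\infty)<1$, and inversion preserves it. So the iterates of
$\varphi\mapsto1/\mathsf K(1/\mathsf K^*\varphi)$, started from $1$, converge projectively to the solution
with an explicit error bound; this is the method of \cite{CGP16}. Each iterate is built
from $c$ by finitely many integrations and elementary operations, so it can be computed to
any uniform accuracy.
\end{proof}

\begin{thebibliography}{NPPT26}

\bibitem[AG25]{AG25}
S.~Aryan and P.~Ghosal.
\newblock Entropic selection principle for Monge's optimal transport.
\newblock Preprint, arXiv:2502.16370, 2025.

\bibitem[AP03]{AP03}
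L.~Ambrosio and A.~Pratelli.
\newblock Existence and stability results in the $L^1$ theory of optimal
transportation.
\newblock In \emph{Optimal Transportation and Applications}, Lecture Notes in
Math. 1813, pages 123--160. Springer, 2003.

\bibitem[BGN22]{BGN22}
E.~Bernton, P.~Ghosal and M.~Nutz.
\newblock Entropic optimal transport: geometry and large deviations.
\newblock \emph{Duke Math. J.}, 171:3363--3400, 2022.

\bibitem[Bir57]{Bir57}
G.~Birkhoff.
\newblock Extensions of Jentzsch's theorem.
\newblock \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem[BLS14]{BLS14}
M.~Beiglb\"ock, C.~L\'eonard and W.~Schachermayer.
\newblock On the duality theory for the Monge-Kantorovich transport problem.
\newblock In \emph{Optimal Transportation: Theory and Applications}, London
Math. Soc. Lecture Note Ser. 413. Cambridge University Press, 2014.

\bibitem[CDPS17]{CDPS17}
G.~Carlier, V.~Duval, G.~Peyr\'e and B.~Schmitzer.
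\newblock Convergence of entropic schemes for optimal transport and gradient
flows.
\newblock \emph{SIAM J. Math. Anal.}, 49:1385--1418, 2017.

\bibitem[CGP16]{CGP16}
Y.~Chen, T.~Georgiou and M.~Pavon.
\newblock Entropic and displacement interpolation: a computational approach
using the Hilbert metric.
\newblock \emph{SIAM J. Appl. Math.}, 76:2375--2396, 2016.

\bibitem[CH10]{CH10}
J.-R.~Chazottes and M.~Hochman.
\newblock On the zero-temperature limit of Gibbs states.
\newblock \emph{Comm. Math. Phys.}, 297:265--281, 2010.

\bibitem[CS94]{CS94}
R.~Cominetti and J.~San Mart\'in.
\newblock Asymptotic analysis of the exponential penalty trajectory in linear
programming.
\newblock \emph{Math. Programming}, 67:169--187, 1994.

\bibitem[DL18]{DL18}
S.~Di Marino and J.~Louet.
\newblock The entropic regularization of the Monge problem on the real line.
\newblock \emph{SIAM J. Math. Anal.}, 50:3451--3477, 2018.

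\bibitem[ER07]{ER07}
A.~van Enter and W.~Ruszel.
\newblock Chaotic temperature dependence at zero temperature.
\newblock \emph{J. Stat. Phys.}, 127:567--573, 2007.

\bibitem[GST23]{GST23}
L.~Gayral, M.~Sablik and S.~Taati.
\newblock Characterisation of the set of ground states of uniformly chaotic
finite-range lattice models.
\newblock Preprint, 2023.

\bibitem[Gw\'o26]{Gwo26}
M.~Gw\'o\'zd\'z.
\newblock Entropic optimal transport need not select a zero-temperature limit.
\newblock Preprint, arXiv:2607.16881, 2026.

\bibitem[Kea68]{Kea68}
M.~Keane.
\newblock Generalized Morse sequences.
\newblock \emph{Z. Wahrsch. Verw. Gebiete}, 10:335--353, 1968.

\bibitem[Khi64]{Khi64}
A.~Ya.~Khinchin.
\newblock \emph{Continued Fractions}.
\newblock University of Chicago Press, 1964.

\bibitem[L\'eo12]{Leo12}
C.~L\'eonard.
\newblock From the Schr\"odinger problem to the Monge-Kantorovich problem.
\newblock \emph{J. Funct. Anal.}, 262:1879--1920, 2012.

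\bibitem[Ley25]{Ley25}
A.~Ley.
\newblock Entropic selection for optimal transport on the line with distance
cost.
\newblock Preprint, arXiv:2512.05282, 2025.

\bibitem[Mik04]{Mik04}
T.~Mikami.
\newblock Monge's problem with a quadratic cost by the zero-noise limit of
$h$-path processes.
\newblock \emph{Probab. Theory Related Fields}, 129:245--260, 2004.

\bibitem[Moo91]{Moo91}
C.~Moore.
\newblock Generalized shifts: unpredictability and undecidability in dynamical
systems.
\newblock \emph{Nonlinearity}, 4:199--230, 1991.

\bibitem[NPPT26]{NPPT26}
L.~Nenna, B.~Pass, P.~Pegon and L.~Tocquec.
\newblock First-order $\Gamma$-expansion for entropic optimal transport with
non-degenerate costs.
\newblock Preprint, arXiv:2610.10257, 2026.

\bibitem[Nut22]{Nut22}
M.~Nutz.
\newblock \emph{Introduction to Entropic Optimal Transport}.
\newblock Lecture notes, Columbia University, 2022.

\bibitem[NZ26]{NZ26}
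M.~Nutz and C.~Zhong.
\newblock Entropic regularization of Monge's problem.
\newblock Preprint, arXiv:2604.21578, 2026.

\bibitem[Sch32]{Sch32}
E.~Schr\"odinger.
\newblock Sur la th\'eorie relativiste de l'\'electron et l'interpr\'etation de
la m\'ecanique quantique.
\newblock \emph{Ann. Inst. H. Poincar\'e}, 2:269--310, 1932.

\bibitem[Soa87]{Soa87}
R.~I.~Soare.
\newblock \emph{Recursively Enumerable Sets and Degrees}.
\newblock Springer, 1987.

\end{thebibliography}

\end{document}
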